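# The Smallest Learnable Membership in Mixed Membership Community Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed membership Dirichlet model, each of $n$ nodes divides a unit of weight among $k$ communities, and a parameter $\alpha_0$ controls their overlap. Anandkumar, Ge, Hsu and Kakade learn these weights by a tensor method once the signal $n(p-q)^2/p$ exceeds about $k^2(\alpha_0+1)^2$. We determine how far any estimator can improve on this. Under mild conditions on degree and community size, and for every $\alpha_0=o(k)$, the sharp threshold is an explicit constant times $k(\alpha_0+1)^3\log(k/(\alpha_0+1))$. Below it nothing can be recovered. Above it there is an explicit critical weight: almost all heavier memberships can be found, while no estimator correlates with the lighter ones. This gives the exact optimal $\ell_1$ error. It also shows that the tensor method's requirement of about $k^4$ nodes at large overlap is necessary up to logarithms. The number of communities may be nearly linear in $n$.

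## 1 Introduction

Communities in real networks overlap, and a node is usually tied more strongly to some of them than to others. The mixed membership stochastic block model (MMSB) of Airoldi et al. (2008) describes this by giving each node a Dirichlet vector of weights over $k$ communities. The total Dirichlet parameter $\alpha_0$ measures the overlap: most of a node's weight lies on about $\theta:=\alpha_0+1$ communities.

Anandkumar, Ge, Hsu and Kakade (2014), cited below as AGHK, gave learning guarantees in which both $k$ and $\alpha_0$ may grow with $n$. In the homogeneous model, with connectivity $p$ within communities and $q$ across them, their tensor method requires
$$n=\tilde\Omega(k^2\theta^2),\qquad n(p-q)^2/p=\tilde\Omega(k^2\theta^2).\tag{1}$$
It then estimates each community in $\ell_1$ norm, and it separates the weights above a level $\xi$ from those below $\xi/2$.

These conditions are sufficient. They leave open how much signal the overlap really costs, and how small a weight can be before it is lost to every estimator. We answer both questions, with exact constants.

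### 1.1 Summary of Results

Let $\bar p=q+(p-q)/k$ be the edge density. The relevant measure of signal is
$$\lambda_n:=\frac{n(p-q)^2}{2\bar p(1-\bar p)\,k\,\theta^3\log(k/\theta)}.\tag{2}$$

**Theorem 1.1 (Main Result).** *Suppose that $k/\theta\to\infty$, $\alpha_0\to\bar\alpha\in[0,\infty]$ and $\lambda_n\to\lambda<\infty$, and that the size and degree conditions of Section 4 hold. There are explicit numbers $\lambda_c\in[1/6,4]$ and $t_\lambda$, given by (4) and (5), with the following properties.*

1. *If $\lambda<\lambda_c$, no estimator has non-vanishing correlation with the memberships.*
2. *If $\lambda>\lambda_c$, put $\xi^*=t_\lambda/\theta$. In every community, the memberships of weight at least $\xi^*$ can be located and estimated with vanishing relative error. No estimator has non-vanishing correlation with the remaining memberships.*

Theorem 4.1 is the precise statement.

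**The cost of overlap is cubic:** Suppose $p\asymp q$ and $p\le1/2$. Then the signal required in (1) can be lowered by a factor of about $k/\theta$, and by no more. This room disappears as the overlap grows. For fixed $p,q$ and $\alpha_0=k/\log k$, every estimator needs $n=\tilde\Omega(k^4)$, which is what (1) asks for.

**Recovery jumps, but only part of the way:** For disjoint communities, recovery passes from nothing to everything at $\lambda_c$. For every $\bar\alpha>0$, it jumps from nothing to a proper fraction of the total weight, and then improves continuously. Evaluating (4) numerically gives the following values.

| $\bar\alpha$ | $0$ | $1$ | $\infty$ |
|---|---|---|---|
| $\lambda_c$ | $1$ | $0.614$ | $0.296$ |
| weight recovered just above $\lambda_c$ | 100% | 47% | 12% |

**Scope:** The lower bound holds for all estimators, including those that know the model parameters. The matching estimator uses these parameters and takes exponential time.

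### 1.2 Overview of Techniques

**Searching for one community at a time:** We maximize a penalized least squares score over sparse weight vectors. The penalty is the entropy cost of naming a node, so a membership is worth including only when its signal pays that cost.

**Interference between communities:** When $\alpha_0$ is large, a candidate could collect signal from small intersections with very many communities. An exponential moment bound for the Dirichlet law rules this out.

**A lower bound from the upper bound:** We reveal further copies of the network gradually. Mutual information grows at a rate proportional to the current Bayes error. It must eventually reach the entropy of the recovered memberships. The errors of our estimator integrate to that entropy, so no estimator can do better along the way. A Dirichlet vector has weights at all scales, so the total entropy diverges. We remove the divergence with side information whose effect we show to vanish.

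### 1.3 Related Work

**Mixed membership models:** Hopkins and Steurer (2017) obtain non-trivial correlation in polynomial time above the Kesten–Stigum bound, which has the order $k^2\theta^2$ of (1). Jin and Ke (2017) and Ke and Wang (2022) prove minimax lower bounds for membership estimation. Those bounds concern worst-case membership matrices and hold up to constants. We know of no earlier determination of the recovery threshold of the Dirichlet model with a growing number of communities.

**Stochastic block models:** For disjoint communities, Banks et al. (2016) locate the information-theoretic threshold up to constants. For growing $k$, Chen and Xu (2016) do so for exact recovery, and Chin et al. (2025) for weak recovery at constant degree. Hajek, Wu and Xu (2017) find sharp constants for one unweighted community. Our theorem includes $\alpha_0=0$, but its subject is the overlapping case.

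**Low-rank matrix estimation:** Lelarge and Miolane (2019) compute the limiting mutual information at fixed rank. Barbier, Ko and Rahman (2024) prove a scalar formula for rank $o(\sqrt{\log n})$ under a fixed prior with independent entries. Here the rank may be polynomial in $n$, the prior changes with $n$, and the weights of a node are dependent.

**Sparse limits:** Sparse signals with entries of one magnitude have all-or-nothing transitions (Barbier, Macris and Rush, 2020; Niles-Weed and Zadik, 2020). Recovery in several steps appears in Luneau, Barbier and Macris (2020) and Lee et al. (2025). The closest precedent for our cutoff is the small-density analysis of the rank-one Gauss–Bernoulli model by Lesieur, Krzakala and Zdeborová (2017).

**Area arguments:** Proving an estimator optimal by integrating its error is an idea from coding theory (Méasson, Montanari and Urbanke, 2008). Deshpande and Montanari (2014) used it for sparse PCA, and Deshpande, Abbe and Montanari (2017) for two communities. We borrow it from these works.

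## 2 Community Model and the Critical Weight

### 2.1 The Homogeneous Dirichlet Model

The membership vectors $\pi_1,\dots,\pi_n$ are independent with law $\mathrm{Dir}(\alpha_0/k,\dots,\alpha_0/k)$. When $\alpha_0=0$ they are uniform basis vectors. They form the columns of $\Pi\in\mathbb R^{k\times n}$, whose rows are written $\Pi^i$. As in AGHK, the network is directed. Given $\Pi$, the entries $G_{uv}$ with $u\ne v$ are independent Bernoulli variables with means $q+(p-q)\langle\pi_u,\pi_v\rangle$, where $0\le q<p\le1$.

**Notation:** Put
$$a=\frac\theta k,\qquad L=\log\frac1a,\qquad s=na,\qquad \kappa=\frac{\theta^2}k,$$
$$\sigma^2=\bar p(1-\bar p),\qquad \eta=\frac{p-q}{\theta^2},\qquad \omega=\frac{\sigma^2}\eta .$$
Thus $s$ is the effective size of a community, and $\lambda_n=s\eta^2/(2\sigma^2L)$.

We rescale the weights to be of order one. Let $x_i=\theta\Pi^i\in\mathbb R^n$ describe community $i$, and let $x(u)=\theta\pi_u\in\mathbb R^k$ describe node $u$. A bar over either vector means that $a$ is subtracted from every entry. Then
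$$\mathbb E[G_{uv}\mid\Pi]=\bar p+\eta K_{uv},\qquad K:=\sum_{i=1}^k\bar x_i\bar x_i^\top .\tag{3}$$

We write $\|\cdot\|$ for the Euclidean norm, $|y|_0$ for the size of the support of $y$, $y1_S$ for the restriction of $y$ to $S$, and $\mathsf P_V$ for orthogonal projection onto $V$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2 The Critical Weight

Let $Z\sim(\bar\alpha+1)\,\mathrm{Beta}(1,\bar\alpha)$, with $Z=1$ when $\bar\alpha=0$ and $Z\sim\mathrm{Exp}(1)$ when $\bar\alpha=\infty$. This is the limiting law of a rescaled membership sampled in proportion to its weight. Define
$$M(t)=\mathbb E[Z;Z\ge t],\qquad N(t)=\mathbb E[Z^{-1};Z\ge t],\qquad \lambda_c=\inf_{t>0:\,M(t)>0}\frac{N(t)}{M(t)^2}.\tag{4}$$
A vector $x_i$ has about $N(t)s$ entries above $t$, and their squares sum to about $M(t)s$.

For $\lambda>\lambda_c$, let $t_\lambda$ be the smallest positive solution of
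$$2\lambda\,t^2M(t)=1,\tag{5}$$
and let $\mu_\lambda=M(t_\lambda)$. For $\lambda\le\lambda_c$, put $t_\lambda=\infty$ and $\mu_\lambda=N(t_\lambda)=0$. Finally, define
$$\Phi(z)=\mathbb E(zZ-Z^{-1})_+,\qquad \psi_\lambda(\mu)=\Phi(2\lambda\mu)-\lambda\mu^2,\qquad F(\lambda)=\max_{\mu\ge0}\psi_\lambda(\mu).$$

**Proposition 2.1 (Properties of the cutoff).** *We have $1/6\le\lambda_c\le4$, and the following hold.*

1. *For $\lambda>\lambda_c$, the root $t_\lambda$ exists and is not an atom of $Z$, and $\mu_\lambda$ is the unique maximizer of $\psi_\lambda$.*
2. *On $(\lambda_c,\infty)$, $t_\lambda$ decreases continuously to $0$. On that interval $\mu_\lambda$ is continuous, is bounded away from $0$, and tends to $1$.*
3. *For all $\lambda\geq 0$, $F(\lambda)=\lambda\mu_\lambda^2-N(t_\lambda)=\int_0^\lambda\mu_\ell^2\,d\ell$.*

*Proof.* We have $\mathbb EZ=1$, $\mathbb EZ^3\le6$, and $\mathbb P(Z<t)\le t$ for $t\le1$. Hence
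$$1-M(t)\le t^2\qquad(t\le1).\tag{6}$$
Cauchy–Schwarz gives $M^2\le6N$, so $\lambda_c\ge1/6$. Taking $t=1/3$ gives $\lambda_c\le4$.

Since $\Phi(z)=\max_{t\in(0,\infty]}\{zM(t)-N(t)\}$, maximizing over $\mu$ first gives
$$F(\lambda)=\sup_{t\in(0,\infty]}\{\lambda M(t)^2-N(t)\}.$$
So $F$ is convex, and it is positive exactly when $\lambda>\lambda_c$.

If $\bar\alpha=0$, then $\lambda_c=1$ and $\psi_\lambda(\mu)=(2\lambda\mu-1)_+-\lambda\mu^2$. Parts 1 and 2 hold with $t_\lambda=(2\lambda)^{-1/2}$ and $\mu_\lambda=1$.

If $0<\bar\alpha<\infty$, then $M(t)=(1-w)^{\bar\alpha}(1+\bar\alpha w)$ for $w=t/(\bar\alpha+1)\le 1$. If $\bar\alpha=\infty$, then $M(t)=(1+t)e^{-t}$. In both cases $t^2M(t)$ is strictly log-concave on its support and vanishes at both ends. With $t=(2\lambda\mu)^{-1/2}$, the derivative $\psi_\lambda'(\mu)=2\lambda(M(t)-\mu)$ has the sign of $2\lambda t^2M(t)-1$.

For $\lambda>\lambda_c$ this derivative is positive somewhere, so its signs are $-,+,-$ as $\mu$ increases. Since $F(\lambda)>0=\psi_\lambda(0)$, the unique maximizer corresponds to the smaller root of (5). That root lies on the increasing branch of $t^2M(t)$. This proves parts 1 and 2.

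Substitution gives the first equality in part 3. It shows that $\mu_\lambda^2$ is a subgradient of $F$ at $\lambda$, which gives the second. ∎

## 3 Algorithm for Learning the Heavy Memberships

The input is a matrix $Y$ and a signal level $\ell_n$ with limit $\ell>\lambda_c$. For the observed network we use $\ell_n=\lambda_n$ and $Y_{uv}=(G_{uv}-\bar p)/\eta$, with zero diagonal.

Let $B=\lceil\log\min(L,\omega)\rceil$, which tends to infinity under the assumptions below. The candidates are
$$\mathcal Y=\Big\{y\in\{0,\tfrac1B,\tfrac2B,\dots,B\}^n:\ |y|_0\le N(t_\ell)s,\ \ \|y\|^2\le\mu_\ell s\Big\}.$$
The score of a candidate is
$$\mathrm{sc}(y)=\frac{\ell_n}{s^2}\big(2y^\top Yy-\|y\|^4\big)-\frac{|y|_0}s.\tag{7}$$

**Algorithm 1.** For $j=1,\dots,k$, let $\hat h_j$ be a candidate of highest score among those with $\|y-\hat h_{j'}\|^2>\mu_\ell s$ for all $j'<j$. If there is none, set $\hat h_j=0$. Return the rows $\hat\Pi^j=\hat h_j/\theta$.

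## 4 Sample Analysis

### 4.1 Sharp Recovery Guarantees

All parameters may depend on $n$.

**[A1] Overlap:** $k/\theta\to\infty$ and $\alpha_0\to\bar\alpha\in[0,\infty]$.

**[A2] Community size:** $n/k\to\infty$ and $s\ge\log^{13}k$.

**[A3] Degree:** $n\sigma^2/\big((k/\theta)\log(k/\theta)\big)\to\infty$.

**[A4] Signal:** $\lambda_n\to\lambda\in[0,\infty)$, with $\lambda\ne\lambda_c$.

Condition (1) forces $s\gtrsim k$ and $n\bar p\gtrsim k\theta^2$. So for $\bar p\le1/2$, up to logarithms, A2 and A3 ask for no more size or density than AGHK do.

Split each community into a heavy part and a light part:
$$H_i=\{u:x_i(u)\ge t_\lambda\},\qquad h_i=x_i1_{H_i},\qquad r_i=x_i-h_i .$$
For scale, $\|x_i\|^2=(1+o(1))s$ w.h.p. When $\lambda<\lambda_c$, the light part is all of $x_i$.

**Theorem 4.1 (Exactly the heavy memberships are learnable).** *Assume A1–A4.*

*(a) If $\lambda>\lambda_c$, then w.h.p. the output of Algorithm 1 satisfies, after relabeling,*
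$$\max_i\|\hat h_i-h_i\|^2=o(s),\qquad\max_i|\operatorname{supp}(\hat h_i)\,\triangle\,H_i|=o(s).$$

*(b) For every constant $C$ and every subspace $V\subseteq\mathbb R^n$ of dimension at most $Ck$ computed from $G$,*
$$\mathbb E\sum_i\|\mathsf P_Vr_i\|^2=o(ks).$$

*(c) The predictable fraction of the signal satisfies $\mathbb E\|\mathbb E[K\mid G]\|_F^2/\mathbb E\|K\|_F^2\to\mu_\lambda^2$.*

Part (b) applies to the row span of any estimate $\hat\Pi$. The light memberships therefore stay hidden even if an oracle relabels or linearly recombines the estimated communities.

AGHK measure error by $\varepsilon_{\pi,\ell_1}=\max_i\|\hat\Pi^i-\Pi^i\|_1$, taken after the best relabeling. The estimate $\hat\Pi=0$ has error $(1+o(1))n/k$.

**Corollary 4.2 (Optimal $\ell_1$ error).** *Assume A1–A4, and fix $\epsilon>0$. Every estimator satisfies, w.h.p.,*
$$\varepsilon_{\pi,\ell_1}\ge\frac nk\big(\mathbb P(Z<t_\lambda)-\epsilon\big).$$
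*The error $\frac nk(\mathbb P(Z<t_\lambda)+o(1))$ is attained w.h.p., by Algorithm 1 if $\lambda>\lambda_c$ and by $\hat\Pi=0$ otherwise.*

For $0<\bar\alpha<\infty$ and $\lambda>\lambda_c$, the optimal error is thus asymptotic to $\frac nk\big(1-(1-\xi^*)^{\alpha_0}\big)$.

**Corollary 4.3 (Limit of support recovery).** *Assume A1–A4. Let $\xi=t/\theta$ for a fixed $t>0$ with $\mathbb P(t<Z<t_\lambda)>0$. For any estimator, the probability that, after relabeling, it marks every weight at least $\xi$ and no weight at most $\xi/2$ tends to zero.*

### 4.2 Proof Outline

**Step 1: More observations.** Let $G^{(1)}=G,G^{(2)},\dots$ be independent copies of the network given $\Pi$. Reveal each entry of $G^{(j)}$ at an independent uniform time in $[j-1,j]$. Let $\mathcal D_\tau$ record the positions and values revealed by time $\tau$. Then $\mathcal D_1$ is $G$, and $\mathcal D_\tau$ has signal level $\tau\lambda$.

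**Step 2: Recovery at every time.** Appendix A shows that, when $\tau\lambda>\lambda_c$, Algorithm 1 recovers the memberships above $t_{\tau\lambda}$ from $\mathcal D_\tau$.

**Step 3: No information is left over.** Appendix B integrates the resulting errors over $\tau$ and deduces parts (b) and (c). The facts we need about the Dirichlet law are in Appendix C.

### 4.3 Comparison with Previous Results

**Network size:** Fix $0<q<p<1$ and let $\log^4k\le\alpha_0=o(k)$. Then A1–A3 hold whenever $n\ge k\log^9k$, and the threshold is
$$n_c=2\lambda_c\,\frac{q(1-q)}{(p-q)^2}\,k\alpha_0^3\log\frac k{\alpha_0},\qquad2\lambda_c\approx0.591 .$$
At $\alpha_0=k/\log k$, this is $k^4$ up to logarithms. AGHK list $n=\tilde\Omega(k^4)$ as the worst case of their analysis. It is a property of the model, and no algorithm avoids it.

**Estimation error:** AGHK state $\varepsilon_{\pi,\ell_1}=\tilde O(\theta^{3/2}\sqrt{np}/(p-q))$ under (1). For $\bar\alpha>0$, we have $\mathbb P(Z<t_\lambda)\sim\frac{\bar\alpha}{\bar\alpha+1}(2\lambda)^{-1/2}$ as $\lambda\to\infty$, where the ratio is $1$ for $\bar\alpha=\infty$. So for large fixed $\lambda$, the optimal error is close to
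$$\frac{\alpha_0}{\alpha_0+1}\cdot\frac{\theta^{3/2}\sigma\sqrt n}{p-q}\cdot\sqrt{\frac Lk}.$$
Although this is a weaker signal than (1), the optimal error has the same exponent $3/2$ in the overlap.

## 5 Conclusion

In a homogeneous Dirichlet network with many communities, the data reveal the memberships above one explicit weight and none below it. The signal needed to learn anything is linear in $k$ and cubic in the overlap, up to a logarithm that we determine together with its constant.

We do not treat the critical point $\lambda=\lambda_c$, graphs sparser than A3, or the exact constant when $\alpha_0\asymp k$. We also make no claim about polynomial-time algorithms between our threshold and (1).

## Appendix A: Analysis of the Search

We assume $\lambda>0$ until the case $\lambda=0$ is treated in Appendix B.3. The definitions and A3 give
$$\omega^2=\frac{s\sigma^2}{2\lambda_nL}\to\infty,\qquad s=\frac{2\lambda_nL\omega}\eta\ge2\lambda_nL\omega\theta^2,\qquad\kappa\le2\omega.\tag{8}$$
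The last bound holds because $\eta\kappa=(p-q)/k\le\min(\bar p,1-\bar p)\le2\sigma^2$. Every fixed power of $B$ is $o(L)$ and $o(\omega)$.

Fix $\tau>0$ with $\ell:=\tau\lambda>\lambda_c$, and put $\ell_n=\tau\lambda_n$. In this appendix $t=t_\ell$, $\mu=\mu_\ell$ and $N=N(t)$, and $H_i,h_i$ are defined with the cutoff $t$.

For $u\ne v$, let $Y_{uv}$ be the sum of $(G^{(j)}_{uv}-\bar p)/(\tau\eta)$ over the copies $j$ in which this entry is revealed by time $\tau$. Let $W_{uv}=Y_{uv}-K_{uv}$, and give both matrices zero diagonal. Put $\beta=\tau\eta^2/\sigma^2=2\ell_nL/s$.

Given $\Pi$, the entries of $W$ are independent and centered. Since $\mathbb E[(G_{uv}-\bar p)^2\mid\Pi]=\sigma^2+(1-2\bar p)\eta K_{uv}$, we have
$$\beta\operatorname{Var}(W_{uv}\mid\Pi)\le1+(1-2\bar p)K_{uv}/\omega,\qquad\beta|W_{uv}|\le2\lceil\tau\rceil/\omega.\tag{9}$$

**Theorem A.1.** *On input $(Y,\ell_n)$, Algorithm 1 satisfies the conclusion of Theorem 4.1(a) with the cutoff $t_\ell$.*

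Taking $\tau=1$ gives Theorem 4.1(a).

### A.1 Interference Analysis

Let $m=\lceil L^3\rceil$. Let $\mathcal Z$ consist of the candidates and their entrywise squares. Each $z\in\mathcal Z$ lies in $[0,B^2]^n$ and has $\|z\|_1\le Cs$, for a constant $C$. Also
$$\sum_{y\in\mathcal Y}e^{-L|y|_0}\le(1+aB^2)^n\le e^{B^2s},\tag{10}$$
so $|\mathcal Z|=e^{O(sL)}$.

**Lemma A.2 (Few communities matter).** *W.h.p., every $z\in\mathcal Z$ has a set $I\subseteq[k]$ with $1\le|I|\le m$ such that*
$$z^\top Kz\le\sum_{i\in I}\langle x_i,z\rangle^2+O(s^2/B).$$

*Proof.* Put $g_i=\langle\bar x_i,z\rangle/s$, so that $z^\top Kz=s^2\|g\|^2$. Since $\|\bar x(u)\|_1\le2\theta$, we have $\|g\|_1\le2C\theta$.

Let $\delta=1/(4LB^4)$ and $\zeta=1/(B\theta)$. Let $\mathcal C$ be the set of $c\in\zeta\mathbb Z^k$ with $\|c\|_\infty\le\delta$ and $\|c\|_1\le2C\theta$. We have $\sum_{j\in\mathbb Z^k}a^{\|j\|_1}=(\frac{1+a}{1-a})^k\le e^{3\theta}$. Hence $|\mathcal C|\le\exp(2CB\theta^2L+3\theta)=e^{o(s)}$, by (8).

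Fix $z\in\mathcal Z$ and $c\in\mathcal C$, and let $\gamma=LB^2$. Applying Lemma C.1(b) at each node gives, for large $n$,
$$\mathbb Ee^{\gamma s\langle c,g\rangle}\le\exp(a\gamma^2\|c\|^2\|z\|^2)\le\exp(\gamma s\|c\|^2/2).$$
So $\langle c,g\rangle\le\|c\|^2/2+1/B$, except with probability $e^{-sLB}$. By a union bound, this holds w.h.p. for all pairs $(z,c)$. We also assume the event of Lemma C.2.

Given $z$, let $I=\{i:|g_i|>\delta\}$. Set $c_i=0$ on $I$. Off $I$, obtain $c_i$ by rounding $g_i$ toward zero to a multiple of $\zeta$. Then $c\in\mathcal C$ and $\|c\|^2\le\langle c,g\rangle$, so $\langle c,g\rangle\le2/B$. Therefore
$$\sum_{i\notin I}g_i^2\le\langle c,g\rangle+\zeta\|g\|_1=O(1/B).$$

Every $g_i$ is at least $-Ca>-\delta$. So for $i\in I$ we have $\delta<g_i\le\langle x_i,z\rangle/s$. If $I$ contained $m$ indices, Lemma C.2(d) would give $m\delta^2s^2\le2s\|z\|^2\le2CB^2s^2$, which fails for large $n$. If $I$ is empty, add any index to it. ∎

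### A.2 Noise Analysis

For $1\le|I|\le m$, let $U_I=\{u:\max_{i\in I}x_i(u)\ge1/m\}$. Let $\mathcal Y'$ be the set of candidates supported in some $U_I$. On the event of Lemma C.2, $|U_I|\le2m^2s$. Counting as in (10) and using A2,
$$|\mathcal Y'|\le k^m\,m^{2Ns}\,(1+B^2/m^2)^{2m^2s}=e^{o(sL)}.$$

**Lemma A.3.** *W.h.p., the following hold uniformly.*

*(i) For $y\in\mathcal Y'$, $y^\top Wy=o(s^2)$.*

*(ii) If $y\in\mathcal Y$ and $y'\in\mathcal Y'$ is a restriction of $y$, then*
$$\frac{\ell_n}{s^2}\big(2y^\top Wy-\|y\|^4\big)-\frac{|y|_0}s\le-\frac\ell{s^2}\|y'\|^4-\frac{|y'|_0}s+o(1).$$

*Proof.* Condition on a $\Pi$ for which Lemmas A.2 and C.2 hold. Let $y'$ be any restriction of $y\in\mathcal Y$, and put $A=yy^\top-y'y'^\top$. Then $\|A\|_F^2=\|y\|^4-\|y'\|^4\le s^2$.

The entrywise square of $A$ is $zz^\top-z'z'^\top$, where $z,z'\in\mathcal Z$ are the entrywise squares of $y,y'$. By Lemmas A.2 and C.2(d), both $z^\top Kz$ and $z'^\top Kz'$ are $O(B^2s^2)$. Since $0\le K_{uu}\le\theta^2=o(s)$, it follows that
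$$\Big|\sum_{u\ne v}K_{uv}A_{uv}^2\Big|=O(B^2s^2)=o(\omega s^2).$$
Also $\beta|W_{uv}A_{uv}|=o(1)$. Thus (9) and the exponential moment bound of Appendix C.3 give, for $|\gamma|\le1$,
$$\log\mathbb Ee^{\gamma\beta\langle W,A\rangle}\le\tfrac12\gamma^2\beta\big(\|A\|_F^2+o(s^2)\big).$$

Fix $\epsilon\in(0,1)$. Taking $y'=0$ and $\gamma=\pm\epsilon$ gives $\mathbb P(|y^\top Wy|>2\epsilon s^2)\le2e^{-2\epsilon^2\ell_nsL}$. A union bound over $\mathcal Y'$ proves (i).

Taking $\gamma=1$ shows that
$$\beta\langle W,A\rangle\le\tfrac\beta2\|A\|_F^2+L|y-y'|_0+\epsilon sL,$$
except with probability $\exp(-L|y-y'|_0-\epsilon sL+o(sL))$. By (10), these probabilities sum to $o(1)$ over all $y'\in\mathcal Y'$ and all choices of $y-y'$. Divide the inequality by $sL$ and apply (i) to $y'$. Since $\epsilon$ is arbitrary, (ii) follows. ∎

### A.3 Proof of Theorem A.1

We work on the events of Lemmas A.2, A.3 and C.2. All error terms are uniform. Since $K_{uu}=o(s)$, every candidate satisfies $y^\top Yy=y^\top Ky+y^\top Wy+o(s^2)$.

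**Each community has a good candidate.** Round $h_i$ down to the grid, capping its entries at $B$. The result has $(N+o(1))s$ nonzero entries, each at least $t/2$, and squared norm $(\mu+o(1))s$. Deleting $o(s)$ entries gives a vector $y^{(i)}\in\mathcal Y'$. By Lemma C.2(b) and (c), $\|y^{(i)}-h_i\|^2=o(s)$.

Now $y^\top Ky\ge\langle\bar x_i,y\rangle^2$, and $\langle\bar x_i,y^{(i)}\rangle=(\mu+o(1))s$. So Lemma A.3(i) gives
$$\mathrm{sc}(y^{(i)})\ge\ell\mu^2-N-o(1)=F(\ell)-o(1).$$

**An upper bound on every score.** Given $y\in\mathcal Y$, take $I$ from Lemma A.2. Put $y'=y1_{U_I}$ and $S=\operatorname{supp}y'$, and define
$$Q=\frac1{s^2}\sum_{j\in I}\langle x_j,y'\rangle^2,\qquad\nu=\frac{\|y'\|^2}s,\qquad\rho=\max_{j\in I}\frac{\|x_j1_S\|^2}s.$$
Let $i$ attain the last maximum. By Lemma C.2, $Q\le\rho\nu+o(1)$ and $\rho\le1+o(1)$.

Off $U_I$, each $x_j$ with $j\in I$ is below $1/m$. So $\sum_{j\in I}\langle x_j,y-y'\rangle^2\le\|y\|_1^2/m=o(s^2)$, and $y^\top Ky\le(Q+o(1))s^2$. Lemma A.3(ii) now gives $\mathrm{sc}(y)\le2\ell Q-\ell\nu^2-|S|/s+o(1)$. Rearranging,
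$$\begin{aligned}F(\ell)-\mathrm{sc}(y)+o(1)\ \ge\ &\big[F(\ell)-\psi_\ell(\rho)\big]+\ell(\rho-\nu)^2+2\ell(\rho\nu-Q)\\&+\Big[\Phi(2\ell\rho)-\frac1s\sum_{u\in S}\big(2\ell\rho\,x_i(u)^2-1\big)\Big].\end{aligned}\tag{11}$$
Each of the four terms is at least $-o(1)$. For the last term, this is Lemma C.2(b).

**Good candidates are communities.** Suppose $\mathrm{sc}(y)\ge F(\ell)-o(1)$. Then all four terms in (11) are $o(1)$. By Proposition 2.1, the first three give, in turn, $\rho\to\mu$, $\nu\to\mu$ and $Q\to\mu^2$. Since $2\ell\mu=t^{-2}$, the fourth gives
$$\sum_{u\in S\triangle H_i}\big|x_i(u)^2/t^2-1\big|=o(s).$$
As $t$ is not an atom of $Z$, Lemma C.2(b) implies $|S\triangle H_i|=o(s)$.

For $j\ne i$ and any fixed large $t'$,
$$\|x_j1_{H_i}\|^2\le(t'/t)\langle x_i,x_j\rangle+(M(t')+o(1))s.$$
Letting $t'$ grow and using Lemma C.2(a) and (c), we get $\|x_j1_S\|^2=o(s)$. By Lemma C.2(d), the indices $j\ne i$ contribute $o(1)$ to $Q$. Hence $\langle x_i,y'\rangle=(\mu+o(1))s$, and Lemma C.2(c) gives the same estimate for $\langle h_i,y'\rangle$.

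Both $h_i$ and $y'$ have squared norm $(\mu+o(1))s$, so $\|y'-h_i\|^2=o(s)$. Finally, $\|y-y'\|^2\le(\mu-\nu)s=o(s)$. Thus $\|y-h_i\|^2=o(s)$.

**The search finds each community once.** Distinct $h_i$ are at squared distance $(2\mu+o(1))s$. By induction, $y^{(i)}$ remains available as long as community $i$ has not been found. Each selected candidate therefore has score at least $F(\ell)-o(1)$, and so lies near some $h_i$. The separation rule forces this community to be new.

Each node of $H_i$ missed by $\hat h_i$ adds at least $t^2$ to the squared error, so only $o(s)$ nodes are missed. Since $|\hat h_i|_0\le Ns=|H_i|+o(s)$, the support claim follows. ∎

## Appendix B: Proof of the Lower Bounds

### B.1 Side Information

We generate the memberships by stick breaking (Appendix C.3). Node $u$ has pieces of weights $w_{u1},w_{u2},\dots$, which sum to $\theta$. Each piece has an independent uniform label in $[k]$, and $x_i(u)$ is the total weight with label $i$. For $f\ge0$,
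$$\mathbb E\sum_{u,j}f(w_{uj})=ks\,\mathbb E\big[f(Z_n)/Z_n\big],\qquad Z_n\sim\theta\,\mathrm{Beta}(1,\alpha_0).\tag{12}$$
Here $Z_n$ converges in law to $Z$, and each of its moments is bounded.

Fix $\Lambda>\max(\lambda,\lambda_c)$ with $t_\Lambda\le1$, and put $\Delta=1-\mu_\Lambda$. The side information $\mathcal S$ consists of:

- all the weights $w_{uj}$;
- the labels of all pieces lighter than $t_\Lambda$;
- a set $R$ that contains each node independently with probability $1/L$, together with all labels at the nodes of $R$.

Call the other pieces *hidden*. Given $\mathcal S$, their labels are independent and uniform. Define
$$J(\tau)=I(\text{labels};\mathcal D_\tau\mid\mathcal S),\qquad f_n(\tau)=\frac{\mathbb E\|\mathbb E[K\mid\mathcal S,\mathcal D_\tau]\|_F^2}{ks^2}.$$

The set $R$ serves to label the output of Algorithm 1. Fix $\ell=\tau\lambda>\lambda_c$ and use the cutoff $t_\ell$. By Theorem A.1 and Lemma C.2(a), the support of each output meets one $H_i$ in $(N(t_\ell)+o(1))s$ nodes, and every other one in $o(s)$ nodes.

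The set $R$ is independent of these supports and of $\Pi$. By Chernoff's bound, counting the intersections within $R$ identifies the matching, except with probability $k^2e^{-\Omega(s/L)}=o(1)$. Also, $\sum_i\|x_i\|^2/(ks)$ is bounded in $L^2$ by Lemma C.1(c). So there are functions $\hat h_i$ of $(\mathcal S,\mathcal D_\tau)$ with
$$|\hat h_i|_0\le N(t_\ell)s,\qquad\mathbb E\sum_i\|\hat h_i-h_i\|^2=o(ks).\tag{13}$$
For $\ell<\lambda_c$, (13) holds with $\hat h_i=h_i=0$.

### B.2 Three Information Bounds

**Lemma B.1 (Rate of information).** *Uniformly over non-integer $\tau>0$,*
$$J'(\tau)=ksL\,\lambda\,\big(1-f_n(\tau)+o(1)\big).$$

*Proof.* On $[j-1,j]$, the function $J$ is multilinear in the probabilities with which the entries of $G^{(j)}$ have been revealed. By the chain rule,
$$J'(\tau)=\sum_{e}I(\text{labels};G_e^{(j)}\mid\mathcal F_e).$$
The sum is over ordered pairs of distinct nodes, and $\mathcal F_e$ is $(\mathcal S,\mathcal D_\tau)$ with the entry $G_e^{(j)}$ left out. Put $\hat K_e=\mathbb E[K_e\mid\mathcal F_e]$ and $v_e=\operatorname{Var}(K_e\mid\mathcal F_e)$.

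Let $d(z)$ be the relative entropy of $\mathrm{Ber}(\bar p+z)$ with respect to $\mathrm{Ber}(\bar p)$. The term for $e$ equals $\mathbb Ed(\eta K_e)-\mathbb Ed(\eta\hat K_e)$. For $w\ge-1$ we have $|(1+w)\log(1+w)-w-w^2/2|\le|w|^3/2$, and therefore
$$\Big|d(z)-\frac{z^2}{2\sigma^2}\Big|\le\frac{|z|^3}{2\sigma^4}.$$
By Jensen's inequality, Lemma C.1(c) and (8),
$$\mathbb E|\hat K_e|^3\le\mathbb E|K_e|^3=O(\kappa\sqrt{1+\kappa})=o(\kappa\omega).$$
So the term for $e$ is $\frac{\eta^2}{2\sigma^2}(\mathbb Ev_e+o(\kappa))$.

It remains to restore the omitted entry. Write $\hat p=\bar p+\eta\hat K_e$. Given $\mathcal F_e$, observing that entry lowers the expected conditional variance of $K_e$ by $D=\eta^2v_e^2/(\hat p(1-\hat p))$, and $D\le v_e$. If $|\hat K_e|\le\omega/2$, then $\hat p(1-\hat p)\ge\sigma^2/2$. So in all cases $D\le2v_e^2/\omega^2+2v_e|\hat K_e|/\omega$. Since $\mathbb Ev_e^2\le\mathbb EK_e^4$, Lemma C.1(c) and (8) give $\mathbb ED=o(\kappa)$.

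Now sum over $e$. We have $n^2\kappa=ks^2$, the diagonal of $K$ is negligible by Lemma C.1(c), and $\frac{\eta^2}{2\sigma^2}ks^2=ksL\lambda_n$. ∎

**Lemma B.2 (What is known at time $\tau$).** *If $\ell=\tau\lambda\in(0,\Lambda]$ and $\ell\ne\lambda_c$, then $\liminf f_n(\tau)\ge(\mu_\ell+\Delta)^2$.*

*Proof.* Let $b_i(u)$ be the total weight of the pieces of $u$ that have label $i$ and are lighter than $t_\Lambda$. This is known from $\mathcal S$. Put $z_i=\max(h_i,b_i)$ and $\hat z_i=\max(\hat h_i,b_i)$, entrywise. Then $0\le z_i\le x_i$ and $\|\hat z_i-z_i\|\le\|\hat h_i-h_i\|$.

The number $z_i(u)^2$ is at least the sum of $w_{uj}^2$ over the pieces of $u$ with label $i$ and weight outside $[t_\Lambda,t_\ell)$. So (12) gives $\mathbb E\sum_i\|z_i\|^2\ge ks(\mu_\ell+\Delta-o(1))$.

Let $V$ be the span of the $\hat z_i$. Using (13) and $\|x_i-\bar x_i\|^2=as=o(s)$,
$$\begin{aligned}\mathbb E\langle K,\mathsf P_V\rangle&\ge\mathbb E\sum_i\big(\|\bar x_i\|^2-\|\bar x_i-\hat z_i\|^2\big)\\&=\mathbb E\sum_i\big(\|x_i\|^2-\|x_i-z_i\|^2\big)+o(ks)\ \ge\ \mathbb E\sum_i\|z_i\|^2-o(ks).\end{aligned}\tag{14}$$
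The space $V$ is a function of $(\mathcal S,\mathcal D_\tau)$, and $\|\mathsf P_V\|_F^2\le k$. By Cauchy–Schwarz, the left side is at most $ks\sqrt{f_n(\tau)}$. ∎

**Lemma B.3 (Total information).** *$J(\Lambda/\lambda)\ge ksL\,(N(t_\Lambda)-o(1))$.*

*Proof.* Use (13) with $\ell=\Lambda$, and give node $u$ the list $T_u=\{i:\hat h_i(u)>0\}$. Let $X$ be the number of hidden pieces whose label is in the list of their node.

By (12), the expected number of hidden pieces is $ks(N(t_\Lambda)+o(1))$. Suppose $u$ has a hidden piece with a label $i\notin T_u$. Then $h_i(u)\ge t_\Lambda$ and $\hat h_i(u)=0$, and $u$ has at most $h_i(u)^2/t_\Lambda^2$ hidden pieces with that label. So (13) gives $\mathbb EX=ks(N(t_\Lambda)+o(1))$.

Let $\mathbb E'$ resample the hidden labels uniformly, holding $\mathcal S$ and the lists fixed. A node has at most $\theta/t_\Lambda$ hidden pieces, and $e^L/k=1/\theta$. Hence
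$$\log\mathbb E'e^{LX}\le\sum_u\frac\theta{t_\Lambda}\log\Big(1+\frac{|T_u|}\theta\Big)\le\frac{N(t_\Lambda)\,ks}{t_\Lambda}.$$
The Donsker–Varadhan inequality, applied to the posterior and the prior of the hidden labels, gives $J(\Lambda/\lambda)\ge L\,\mathbb EX-O(ks)$. ∎

### B.3 Proof of Theorem 4.1(b) and (c)

Put $g_n=\mathbb E\|\mathbb E[K\mid G]\|_F^2/(ks^2)$. We first prove
$$g:=\limsup g_n\le\mu_\lambda^2.\tag{15}$$

Lemmas B.1 and B.3 and Proposition 2.1 give
$$\int_0^\Lambda\big(1-f_n(\ell/\lambda)\big)\,d\ell+o(1)\ \ge\ N(t_\Lambda)=\int_0^\Lambda(\mu_\Lambda^2-\mu_\ell^2)\,d\ell .$$
Since $\mu_\Lambda+\Delta=1$, we have $1-(\mu_\ell+\Delta)^2=\mu_\Lambda^2-\mu_\ell^2+2\Delta(\mu_\Lambda-\mu_\ell)$. By (5) and (6), $\Delta\le t_\Lambda^2=1/(2\Lambda\mu_\Lambda)$. Therefore
$$\int_0^\Lambda\big[f_n(\ell/\lambda)-(\mu_\ell+\Delta)^2\big]\,d\ell\le\epsilon_\Lambda+o(1),\qquad\epsilon_\Lambda:=\frac1{\Lambda\mu_\Lambda}\int_0^\Lambda(1-\mu_\ell)\,d\ell .$$

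For $\tau\ge1$ the data include $G$, so $f_n(\tau)\ge g_n$. Pass to a subsequence along which $g_n\to g$. Fatou's lemma and Lemma B.2 give
$$\int_\lambda^\Lambda\big(g-(\mu_\ell+\Delta)^2\big)_+\,d\ell\le\epsilon_\Lambda.$$
The number $g$ does not depend on $\Lambda$. As $\Lambda\to\infty$, both $\Delta$ and $\epsilon_\Lambda$ tend to zero, because $\mu_\ell\to1$. So $g\le\mu_\ell^2$ for almost every $\ell>\lambda$. Continuity at $\lambda\ne\lambda_c$ proves (15).

Now suppose $\lambda=0$. Add nodes until the signal level tends to $\lambda_c/2$; this preserves A1–A3. By exchangeability and Lemma C.1(c), $g_n=\mathbb E\big(\mathbb E[K_{12}\mid G]^2\big)/\kappa+o(1)$. This expectation cannot decrease when nodes are added. So (15) holds for $\lambda=0$ as well.

From here on, $h_i$ and $r_i$ use the cutoff $t_\lambda$. Let $V_0$ be the span of the output of Algorithm 1, or $\{0\}$ if $\lambda<\lambda_c$. Given $V$, let $V_1$ be the orthogonal complement of $V_0$ in $V+V_0$. Put $\chi_j=\mathbb E\langle K,\mathsf P_{V_j}\rangle/(ks)$.

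The calculation (14), with $z_i=h_i$, gives $\chi_0\ge\mu_\lambda-o(1)$. The two projections are functions of $G$ and are orthogonal in the Frobenius inner product. Bessel's and Jensen's inequalities give
$$g_n\ge\chi_0^2+\chi_1^2/C.$$
With (15), this forces $g_n\to\mu_\lambda^2$, $\chi_0\to\mu_\lambda$ and $\chi_1\to0$. Part (c) follows from Lemma C.1(c).

Let $\mathsf P=\mathsf P_{V+V_0}$ and $e_i=h_i-\mathsf Ph_i$. By part (a), $\mathbb E\sum_i\|e_i\|^2=o(ks)$. Since $h_i$ and $r_i$ have disjoint supports,
$$\|\mathsf Px_i\|^2=\|h_i\|^2-\|e_i\|^2-2\langle e_i,r_i\rangle+\|\mathsf Pr_i\|^2 .$$
Sum over $i$ and take expectations. The left side is $ks(\chi_0+\chi_1+o(1))=ks(\mu_\lambda+o(1))$, and so is the first term on the right. The two middle terms are $o(ks)$. Hence $\mathbb E\sum_i\|\mathsf Pr_i\|^2=o(ks)$, which proves (b). ∎

### B.4 Proofs of the Corollaries

*Proof of Corollary 4.2.* The vector $\hat h_i-h_i$ has support of size $O(s)$ and squared norm $o(s)$, so its $\ell_1$ norm is $o(s)$. By Lemma C.2, $\|r_i\|_1=s(\mathbb P(Z<t_\lambda)+o(1))$. Dividing by $\theta$ gives the upper bound, since $s/\theta=n/k$.

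For the lower bound, fix $\delta\in(0,1)$. Clip the entries of $\theta\hat\Pi^j$ to $[0,1/\delta]$, call the result $v_j$, and let $V$ be the span of the $v_j$.

Suppose row $j$ is matched to community $i$. If $\|\theta\hat\Pi^j\|_1>3s$, then $\|\theta\hat\Pi^j-x_i\|_1\ge s$. Otherwise $\|v_j\|^2\le3s/\delta$. Summing only over the nodes with $\delta\le x_i(u)<\min(t_\lambda,1/\delta)$ then gives
$$\|\theta\hat\Pi^j-x_i\|_1\ge s\,\mathbb P\big(\delta\le Z<\min(t_\lambda,1/\delta)\big)-o(s)-\delta^{-1}\sqrt{3s/\delta}\,\|\mathsf P_Vr_i\| .$$
By Theorem 4.1(b), the average of the last term over $i$ is $o(s)$ w.h.p. Now take $\delta$ small. ∎

*Proof of Corollary 4.3.* Let $V$ be spanned by the indicators of those marked sets that have at most $3s/t$ nodes. Suppose the estimator succeeds and Lemma C.2 holds. Then every marked set has at most this size, because it contains only entries of $x_i$ above $t/2$.

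The set matched to community $i$ contains every node with $t\le x_i(u)<t_\lambda$. Its indicator therefore has inner product $\Omega(s)$ with $r_i$. So $\sum_i\|\mathsf P_Vr_i\|^2=\Omega(ks)$, which has vanishing probability by Theorem 4.1(b). ∎

## Appendix C: Concentration Bounds

This appendix uses only A1 and A2.

### C.1 Properties of the Dirichlet Distribution

**Lemma C.1 (Moments).**

*(a) For integers $d\ge1$, $\mathbb Ex_i(u)^d\le a\,d!$. Also $\mathbb Ex_i(u)=a$ and $\operatorname{Cov}(x(u))=a(I-\mathbf 1\mathbf 1^\top/k)$.*

*(b) If $\|c\|_\infty\le1/4$, then $\mathbb Ee^{\langle c,\bar x(u)\rangle}\le e^{a\|c\|^2}$.*

*(c) For $u\ne v$, $\mathbb EK_{uv}^2=(1-1/k)\kappa$ and $\mathbb EK_{uv}^4=O(\kappa+\kappa^2)$. Also $\mathbb EK_{uu}^2\le\mathbb E\|x(u)\|^4\le6\theta^2$. Hence $\mathbb E\|K\|_F^2=(1+o(1))ks^2$, and the diagonal contributes $o(ks^2)$.*

*Proof.* By continuity we may assume $\alpha_0>0$. The mean and covariance are the usual Dirichlet formulas.

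Multiplying $\pi_u$ by an independent $\mathrm{Gamma}(\alpha_0)$ variable gives independent $\mathrm{Gamma}(\alpha_0/k)$ coordinates. Their $l$th cumulants are $(l-1)!\,\alpha_0/k$. The moment–cumulant formula therefore gives
$$\mathbb E\langle c,x(u)\rangle^d=\frac{\theta^d}{\alpha_0(\alpha_0+1)\cdots(\alpha_0+d-1)}\sum_{\varsigma\in S_d}\ \prod_{\text{cycles }O\text{ of }\varsigma}\Big(\frac{\alpha_0}k\sum_ic_i^{|O|}\Big).$$
The prefactor is at most $\theta/\alpha_0$, so
$$\big|\mathbb E\langle c,x(u)\rangle^d\big|\le\sum_{\varsigma\in S_d}\prod_O\Big(a\,\Big|\sum_ic_i^{|O|}\Big|\Big).\tag{16}$$
Taking $c$ to be a basis vector proves (a).

For (b), subtract from $c$ the average of its entries. This preserves $\langle c,\bar x(u)\rangle$, does not increase $\|c\|$, and leaves $\|c\|_\infty\le1/2$. Now $\langle c,\bar x(u)\rangle=\langle c,x(u)\rangle$, and cycles of length one contribute zero in (16). The exponential formula for permutations bounds the moment generating function by
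$$\exp\Big(a\sum_{l\ge2}\|c\|_l^l/l\Big)\le e^{a\|c\|^2}.$$

For (c), note that $K_{uv}=\langle\bar x(v),x(u)\rangle$. Its second moment follows from the covariance. By Cauchy–Schwarz and (a), $\mathbb E\|x(u)\|^4\le\theta\,\mathbb E\|x(u)\|_3^3\le6\theta^2$. Also $\|\bar x(u)\|\le\|x(u)\|$ and $\mathbb E\|\bar x(u)\|_4^4\le25\theta$. Applying (16) with $c=\bar x(v)$ and $d=4$,
$$\mathbb EK_{uv}^4\le3a^2\,\mathbb E\|\bar x(v)\|^4+6a\,\mathbb E\|\bar x(v)\|_4^4\le18\kappa^2+150\kappa.$$
Finally, $n^2\kappa=ks^2$ and $n\theta^2/(ks^2)=k/n\to0$. ∎

### C.2 Typical Membership Matrices

**Lemma C.2.** *On an event of probability tending to one, the following hold uniformly over communities $i\ne j$.*

*(a) Both $\|x_i\|_1$ and $\|x_i\|^2$ are $(1+o(1))s$, and $\langle x_i,x_j\rangle=o(s/L^3)$.*

*(b) For $d\in\{0,1,2\}$ and each fixed $t>0$ that is not an atom of $Z$,*
$$\frac1s\sum_{u:\,x_i(u)\ge t}x_i(u)^d\to\mathbb E[Z^{d-1};Z\ge t].$$
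*Moreover, $\frac1s\sum_u(z\,x_i(u)^2-1)_+\to\Phi(z)$ uniformly for bounded $z\ge0$.*

*(c) If $|S|=o(s)$, then $\|x_i1_S\|^2=o(s)$.*

*(d) If $|I|\le\lceil L^3\rceil$ and $y$ is supported on a set $S$, then*
$$\sum_{i\in I}\langle x_i,y\rangle^2\le\Big(\max_{i\in I}\|x_i1_S\|^2+o(s)\Big)\|y\|^2 .$$

*Proof.* The size-biased law of $x_i(u)$ is $\theta\,\mathrm{Beta}(1+\alpha_0/k,\alpha_0-\alpha_0/k)$. It converges to the law of $Z$, and each of its moments is bounded. So the truncated sums in (b) have the stated limits in expectation. The expectations in (a) come from Lemma C.1(a). In particular, $\mathbb E\langle x_i,x_j\rangle\le na^2=se^{-L}$.

Each of these quantities is a sum of $n$ independent terms whose $r$th moments are at most $C^ra\,(2r)!$, where $C$ may depend on $t$. By Rosenthal's inequality, its deviation from the mean has $L^r$ norm $O(r^3\sqrt s)$.

Take $r=\lceil3\log k\rceil$. By Markov's inequality and A2, the deviation is $O(\sqrt s\log^3k)=o(s/L^3)$, except with probability $k^{-3}$. A union bound proves (a), and the first part of (b) for each fixed $t$. A diagonal argument over rational $t$, together with monotonicity, gives one event for all $t$. The claim about $\Phi$ follows because both sides are monotone in $z$ and $\Phi$ is continuous.

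For (c), use $\|x_i1_S\|^2\le t^2|S|+(M(t)+o(1))s$ and let $t$ grow.

For (d), apply Gershgorin's theorem to the Gram matrix of $(x_i1_S)_{i\in I}$. By nonnegativity and (a), its off-diagonal entries are $o(s/L^3)$. ∎

### C.3 Standard Results

**Stick breaking** (Sethuraman, 1994; Pitman, 2006, Chapter 3): Let $V_1,V_2,\dots$ be independent $\mathrm{Beta}(1,\alpha_0)$ variables. Give the weights $\tilde w_j=V_j\prod_{l<j}(1-V_l)$ independent uniform labels in $[k]$. The total weights of the labels have law $\mathrm{Dir}(\alpha_0/k,\dots,\alpha_0/k)$. For $f\ge0$, $\mathbb E\sum_jf(\tilde w_j)=\mathbb E[f(V_1)/V_1]$. When $\alpha_0=0$, there is a single piece of weight one.

**Rosenthal's inequality** (Johnson, Schechtman and Zinn, 1985): There is an absolute constant $C$ such that, for independent centered variables $X_u$ and $r\ge2$,
$$\Big\|\sum_uX_u\Big\|_{L^r}\le Cr\max\Big\{\Big(\sum_u\mathbb EX_u^2\Big)^{1/2},\Big(\sum_u\mathbb E|X_u|^r\Big)^{1/r}\Big\}.$$

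**Exponential moments:** If $\mathbb EX=0$ and $|X|\le b$, then $\log\mathbb Ee^X\le\frac12e^b\,\mathbb EX^2$.

**Donsker–Varadhan inequality:** For probability measures $P,Q$ and bounded measurable $f$, $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$.
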